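\documentclass[11pt,journal,letterpaper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\Mix}{Mix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Orthogonal Interpolation: A Classification of the Perfect Difference Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unitary submatrices of the $N\times N$ Fourier matrix correspond to cliques in difference graphs on $\Z_N$. Siripuram, Wu and Osgood proved that these graphs are perfect when $N$ is a prime power or a product of two primes. We determine the perfect difference graphs for every $N$, by classifying all perfect Cayley graphs of finite abelian groups. They are the lexicographic products of complete graphs, rook's graphs, their complements, and an explicit family that we call towers. We also prove that all difference graphs on $\Z_N$ are perfect if and only if $N$ is $p^k$, $2p^k$ or $pq$, with $p,q$ prime. The classification uses the decomposition theorem for Berge graphs, together with a proof that a prime vertex-transitive graph has no skew partition. Finally, we disprove the conjecture that the clique number of a difference graph always divides $N$.
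\end{abstract}

\begin{IEEEkeywords}
Discrete Fourier transforms, Interpolation, Perfect graphs, Circulant graphs, Cayley graphs
\end{IEEEkeywords}

\section{Introduction}

This paper answers the following question:
\begin{itemize}
\item When is the graph that encodes the orthogonal sampling sets of a bandlimited space perfect?
\end{itemize}
Take, for instance, the columns $1,3,4,6$ of the $12\times12$ Fourier matrix. Two rows of this submatrix are orthogonal exactly when their indices differ by $\pm2$, $\pm3$ or $6$ modulo $12$. In the resulting graph $\{0,3,6,9\}$ is a clique, so these rows give a multiple of a unitary matrix. But $0,2,4,7,9$ is a chordless cycle, so the graph is not perfect. We will see that no choice of columns produces an imperfect graph for $N=18$ or $N=50$, and we will describe all the perfect graphs that occur for any $N$.

\subsection{Sampling Sets and Difference Graphs}

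We use the terminology of Siripuram, Wu and Osgood \cite{SWO}. For nonempty $\JJ\subseteq\Z_N$, let $\BB^\JJ$ be the space of signals on $\Z_N$ whose Fourier transform vanishes off $\JJ$. Its idempotent is $h=\F^{-1}1_\JJ$, that is,
\[
h(n)=\frac1N\sum_{j\in\JJ}\omega_N^{jn},\qquad \omega_N=e^{2\pi i/N}.
\]
The \emph{difference graph} $\G(h)$ has vertex set $\Z_N$, with $x$ adjacent to $y$ when $h(x-y)=0$. The \emph{orthogonal sampling sets} for $\BB^\JJ$ are the cliques $\II$ of size $|\JJ|$. Equivalently, the Fourier submatrix with rows $\II$ and columns $\JJ$ is a multiple of a unitary matrix. No clique is larger than $|\JJ|$.

By Galois conjugation, whether $h(n)=0$ depends only on the greatest common divisor $(n,N)$. Hence $\G(h)$ is a \emph{GCD-graph} $\G_N(\D)$, in which $x,y$ are adjacent when $(x-y,N)$ lies in a set $\D$ of proper divisors of $N$.

A graph is \emph{perfect} if the chromatic and clique numbers agree on each induced subgraph. The main theorem of \cite{SWO} says that $\G(h)$ is perfect when $N=p^k$, when $N=pq$, and when $\D$ and its complement each have at most two elements. The third hypothesis forces $N$ to have at most five divisors, so it concerns the same values of $N$ as the first two.

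Theorem \ref{thm:main} replaces these sufficient conditions by a necessary and sufficient one, with no restriction on $N$ or $\D$. It holds for all Cayley graphs of finite abelian groups, so it covers all circulant graphs and the difference graphs of multidimensional transforms. Section \ref{sec:modules} introduces the building blocks, and Section \ref{sec:perfect} proves the classification. In Section \ref{sec:lengths} we show that $p^k$, $2p^k$ and $pq$ are exactly the lengths for which every difference graph is perfect. In Section \ref{sec:cliques} we compute the clique number in the perfect case and disprove Conjecture 2 of \cite{SWO}.

\subsection{Related work on perfect Cayley graphs}

The earlier results known to us concern particular connection sets. Klotz and Sander \cite{KS} showed that the unitary Cayley graph $\G_N(\{1\})$ is perfect exactly when $N$ is even or has at most two distinct prime factors. Akhtar et al.\ \cite{Akhtar} extended this to finite commutative rings, and de Beaudrap \cite{dB} treated the graphs defined by squares of units. Min\'a\v{c}, Nguyen and T\^an \cite{MNT} gave sufficient conditions for GCD-graphs over polynomial rings to be imperfect. Brown and Hoshino \cite{BH} determined the circulant line graphs, and Chudnovsky et al.\ \cite{prime} characterized the Cayley graphs with a nontrivial module. Recent work on Fuglede's conjecture for cyclic groups, such as \cite{TZ,SW}, relates orthogonal sampling sets to tilings, which is a different question from perfectness.

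Our proof relies on the Strong Perfect Graph Theorem \cite{CRST} and on Chudnovsky's version \cite{Chud} of the decomposition theorem behind it. We twice compare an extremal set with its image under an automorphism. This idea comes from the work of Watkins and Mader on connectivity of vertex-transitive graphs; see \cite[Ch.~3]{GR}.

\section{Cayley Graphs and their Modules}\label{sec:modules}

Graphs are finite and simple, and we identify a set of vertices with the subgraph it induces. We write $x\sim y$ for adjacency, $\Nb(v)$ and $\Nb[v]$ for open and closed neighborhoods, $\Gamma^c$ for the complement, and $P_4$ for an induced path on four vertices. For a set $C$, $\Nb(C)$ consists of the vertices outside $C$ with a neighbor in $C$.

Two disjoint sets are \emph{complete} to each other if all edges between them are present, and \emph{anticomplete} if none is. The words \emph{anticonnected} and \emph{anticomponent} refer to connectivity in $\Gamma^c$. A graph is \emph{Berge} if neither it nor its complement has an \emph{odd hole}, meaning an induced odd cycle of length at least five. By \cite{CRST}, the perfect graphs are exactly the Berge graphs.

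A \emph{module} is a set $M$ such that every vertex outside $M$ is complete or anticomplete to $M$. A graph on $n\ge3$ vertices is \emph{prime} if it has no module with $1<|M|<n$. A prime graph is connected, and its complement is prime.

Throughout, $G$ is a finite abelian group and $S=-S\subseteq G\setminus\{0\}$. In the Cayley graph $\Gamma=\Cay(G,S)$ we have $x\sim y$ when $x-y\in S$. Translations and the reflections $x\mapsto g-x$ are automorphisms. A set is \emph{$K$-periodic} if it is a union of cosets of the subgroup $K$, and $<$ denotes proper inclusion of subgroups.

A subgroup $M$ is a module exactly when $S\setminus M$ is $M$-periodic. In that case $\Gamma$ is a lexicographic product: it arises by substituting a copy of $\Cay(M,S\cap M)$ for each vertex of the \emph{quotient} $\Cay(G/M,(S\setminus M)/M)$. We use the following known fact.

\begin{lemma}[{\cite[Theorem 3.4]{prime}}]\label{lem:module}
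If $\Cay(G,S)$ is not complete, edgeless or prime, then some subgroup $0<M<G$ is a module. If $|G|>1$ and the graph is connected and anticonnected, then a maximal proper module containing $0$ is a subgroup, and so the corresponding quotient is prime.
\end{lemma}

For a subgroup $K$, let $\Mix(K)$ be the set of vertices outside $K$ that have both a neighbor and a non-neighbor in $K$.

\begin{lemma}\label{lem:mix}
Let $\Cay(G,S)$ be prime and $0<K<G$. Then $\Mix(K)$ is nonempty and $K$-periodic. If it is a single coset, then $H=K\cup\Mix(K)$ is a subgroup and $S\setminus H$ is $K$-periodic.
\end{lemma}

\begin{IEEEproof}
$\Mix(K)$ is the union of the cosets other than $K$ on which $1_S$ is not constant. It is nonempty because $K$ is not a module. It is closed under negation, so if it is one coset, that coset has order two in $G/K$.
\end{IEEEproof}

\subsection{Rook's graphs and towers}

We call $\Cay(G,S)$ a \emph{rook's graph} if $G=U\oplus U'$ with $|U|,|U'|\ge3$ and $S=(U\cup U')\setminus\{0\}$. This is the line graph of a complete bipartite graph, so it and its complement are perfect.

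For the second family, take a subgroup of index two in $G$. Call its elements \emph{even} and the others \emph{odd}. Take also a chain
\[
0=H_0<H_1<\dots<H_k=G
\]
in which $H_1$ contains an odd element, and let $K_i$ be the group of even elements of $H_i$. We call $\Cay(G,S)$ a \emph{tower} if these can be chosen so that, for $1\le i\le k$,
\begin{enumerate}
\item $K_i\setminus K_{i-1}$ is disjoint from $S$ (level $i$ is \emph{empty}) or contained in $S$ (level $i$ is \emph{full}), and
\item $S\cap(H_i\setminus H_{i-1})$ is $K_{i-1}$-periodic.
\end{enumerate}
In a tower $S\setminus H_i$ is $K_i$-periodic for each $i$. The complement of a tower is a tower. A connected bipartite Cayley graph with an edge is a tower with $k=1$, since the side containing $0$ is a subgroup. The graph $\G_{18}(\{2,9\})$ is a tower with $k=2$ and $|H_1|=6$, and neither it nor its complement is bipartite.

\begin{lemma}\label{lem:tower}
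Every tower is perfect.
\end{lemma}

The proof excludes certain two-colorings of $P_4$, in the spirit of \cite{CLS}.

\begin{IEEEproof}
We claim that no induced path $abcd$ has both $a-d$ and $b-c$ even. Suppose one does, and let $i$ be least such that it lies in a coset of $H_i$. The complementary path $bdac$ has the same property, so we may assume that level $i$ is empty. Then $b-c\in K_{i-1}$. Since $a-b\in S$ and $a-c\notin S$, periodicity gives $a-b\in H_{i-1}$. Likewise $d-c\in H_{i-1}$, contradicting the choice of $i$.

Now take an induced cycle of length at least five. By the claim its vertices do not all have the same parity, so it splits into an even number of maximal runs of constant parity. The claim also excludes runs with two vertices and runs with four or more. Thus every run has odd size, and the cycle is even. The same holds in the complement, so the tower is Berge.
\end{IEEEproof}

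\section{Perfect Difference Graphs}\label{sec:perfect}

Let $0=M_0<M_1<\dots<M_r=G$ be subgroups that are modules of $\Cay(G,S)$. The \emph{factors} of this chain are the graphs
\[
\Cay\bigl(M_j/M_{j-1},\ (S\cap(M_j\setminus M_{j-1}))/M_{j-1}\bigr),\qquad 1\le j\le r,
\]
and $\Cay(G,S)$ is their lexicographic product.

\begin{theorem}\label{thm:main}
A Cayley graph $\Cay(G,S)$ of a finite abelian group, and in particular a difference graph on any $\Z_N$, is perfect if and only if there are subgroups $0=M_0<\dots<M_r=G$ such that each $S\setminus M_j$ is $M_j$-periodic and each factor is: (a) complete or edgeless; (b) a rook's graph or the complement of one; or (c) a tower.
\end{theorem}

When $|G|$ is odd, (c) does not occur. For GCD-graphs all the conditions can be read off the divisors of $N$. Indeed, a subset of $\Z_N$ defined by the orders of its elements is periodic under the subgroup of order $m$ exactly when membership of an element of order $d$ depends only on $\operatorname{lcm}(d,m)$.

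The work lies in proving necessity, and we need two more definitions. A \emph{skew partition} is a partition $(A,B)$ of the vertices such that $A$ has at least two components and $B$ has at least two anticomponents. A \emph{2-join} is a partition $(X_1,X_2)$ with $|X_1|,|X_2|\ge3$, together with disjoint nonempty sets $A_i,B_i\subseteq X_i$, such that $A_1$ is complete to $A_2$, $B_1$ is complete to $B_2$, and there are no other edges between $X_1$ and $X_2$.

\begin{theorem}[Chudnovsky \cite{Chud}]\label{thm:decomp}
Let $\Gamma$ be a regular Berge graph. Then $\Gamma$ has a skew partition, or one of $\Gamma,\Gamma^c$ is bipartite, is the line graph of a bipartite graph, or has a 2-join.
\end{theorem}

See \cite[Theorem 1.3]{Tro} for the full statement. It has one more outcome, the double split graphs. These have vertices of the two distinct degrees $l+1$ and $2l+m-2$, for some $l,m\ge2$, so they are not regular.

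\subsection{Skew partitions}

In this subsection we need only vertex-transitivity. A \emph{star cutset} \cite{Chv} is a set $B$ whose removal disconnects the graph and which satisfies $v\in B\subseteq\Nb[v]$ for some $v$.

\begin{lemma}\label{lem:star}
Let $\Gamma$ be a prime vertex-transitive graph with vertex set $V$, and let $v\in V$. Then: (a) $V\setminus\Nb[v]$ is connected; (b) $\Gamma$ has no star cutset; (c) either each neighbor of $v$ lies in a $P_4$ with $v$, or each vertex of $V\setminus\Nb[v]$ does.
\end{lemma}

\begin{IEEEproof}
(a) Choose $C$ maximal among the nonempty connected sets for which $R=V\setminus(C\cup\Nb(C))$ is nonempty. By maximality each vertex of $\Nb(C)$ is complete to $R$. So $R$ is a module, hence a single vertex $w$, and $V\setminus\Nb[w]=C$. Transitivity gives (a).

Put $W=V\setminus\Nb[v]$. Every neighbor $u$ of $v$ has a neighbor in $W$. Otherwise regularity gives $\Nb[u]=\Nb[v]$, and $\{u,v\}$ is a module. Together with (a), this proves (b).

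(c) If $u\in\Nb(v)$ is not complete to $W$, there is an edge $ww'$ in $W$ with $u\sim w$ and $u\not\sim w'$, and $vuww'$ is a $P_4$. So a neighbor $u$ lying in no $P_4$ with $v$ is complete to $W$. By complementation, a vertex $w\in W$ lying in no $P_4$ with $v$ is anticomplete to $\Nb(v)$. Such $u$ and $w$ cannot both exist.
\end{IEEEproof}

\begin{theorem}\label{thm:skew}
A prime vertex-transitive graph has no skew partition.
\end{theorem}

\begin{IEEEproof}
Suppose it has one. Choose a skew partition $(A,B)$, a component $C$ of $A$ and an anticomponent $D$ of $B$ with $|C|+|D|$ maximum. In particular $C$ is a largest component and $D$ a largest anticomponent. Put $R=A\setminus C$ and $T=B\setminus D$. Since $B$ is not a star cutset, $|T|\ge2$.

Some $t\in T$ has a neighbor in $C$, for otherwise $D$ together with one vertex of $T$ is a star cutset separating $C$ from $R$. This $t$ has a neighbor in every component of $A$. If it did not, $(A\cup\{t\},B\setminus\{t\})$ would be a skew partition with $C\cup\{t\}$ connected and $D$ still an anticomponent, contrary to maximality. The same argument in the complement gives $r\in R$ with a non-neighbor in every anticomponent of $B$.

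Let $g$ be an automorphism with $g(t)=r$. Then $r$ is complete to $gD$ and anticomplete to $C$, so $gD\cap C=\emptyset$. Since $gT$ is complete to $gD$ and $C$ is anticomplete to $R$, one of the following holds.

\emph{Case 1: $gT\cap C=\emptyset$.} Then $g^{-1}C\subseteq A$. This set is connected and has size $|C|$, so it is a component of $A$. Hence $t$ has a neighbor in it, and $r$ has a neighbor in $C$, a contradiction.

\emph{Case 2: $gD\cap R=\emptyset$.} Then $gD\subseteq B$. This set is anticonnected and has size $|D|$, so it is an anticomponent of $B$. But $r$ is complete to it, a contradiction.
\end{IEEEproof}

For $X\subseteq V$ let $\rho(X)$ be the rank over $\mathbb F_2$ of the $X\times(V\setminus X)$ submatrix of the adjacency matrix. This function is submodular \cite{OS}:
\begin{equation}\label{eq:submod}
\rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y).
\end{equation}

\begin{corollary}\label{cor:rank}
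In a prime vertex-transitive graph, $\rho(X)\ge2$ whenever $2\le|X|\le|V|-2$.
\end{corollary}

\begin{IEEEproof}
Connectivity excludes rank zero. If $\rho(X)=1$, the edges leaving $X$ are exactly the pairs in $P\times P'$, for some nonempty $P\subseteq X$ and $P'\subseteq V\setminus X$. Since $X$ and $V\setminus X$ are not modules, both inclusions are proper. Then $(V\setminus(P\cup P'),P\cup P')$ is a skew partition.
\end{IEEEproof}

\subsection{From 2-joins to subgroups}

The \emph{trace} of a vertex $v$ on a set $X$ is $\Nb(v)\cap X$. A \emph{flat pair} in $\Cay(G,S)$ is a pair of subgroups $0<K<H<G$ with $[H:K]=2$ such that every vertex outside $H$ has trace $\emptyset$, $K$ or $H\setminus K$ on $H$. The condition on traces says that $S\setminus H$ is $K$-periodic and contains no coset of $H$.

\begin{lemma}\label{lem:join}
Let $\Gamma=\Cay(G,S)$ be prime and Berge, and suppose that neither $\Gamma$ nor $\Gamma^c$ is bipartite. If $\Gamma$ has a 2-join, then it has a flat pair.
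\end{lemma}

\begin{IEEEproof}
The hypotheses imply that neither $\Gamma$ nor $\Gamma^c$ is a cycle. Put $n=|G|$ and $C_i=X_i\setminus(A_i\cup B_i)$.

If $C_1\ne\emptyset$, there is an edge between $C_1$ and $A_1$. Otherwise $B_1$ together with one vertex of $B_2$ is a star cutset. Let $c\in C_1$ and $a\in A_1$ be adjacent. For $a_2\in A_2$, the vertex $c+a_2-a$ is adjacent to both $c$ and $a_2$, so it lies in $A_1$. Thus
\begin{equation}\label{eq:par}
A_2+(c-a)\subseteq A_1\cap\Nb(c).
\end{equation}
So $C_1\neq\emptyset$ implies $|A_2|\le|A_1|$, and similarly $|B_2|\le|B_1|$. The same holds with the indices exchanged.

\emph{Case 1: $C_1$ and $C_2$ are both nonempty.} Then $|A_1|=|A_2|$ and $|B_1|=|B_2|$, and we may assume $|A_1|\ge|B_1|$. The edge connectivity of a connected vertex-transitive graph equals its degree \cite[Ch.~3]{GR}. As $\Gamma$ is not a cycle, more than two edges leave $X_1$, so $|A_1|\ge2$.

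By \eqref{eq:par}, each $c\in C_1$ with a neighbor in $A_1$ is complete to $A_1$, and then $A_1=A_2+c-a$ for every $a\in A_1$. Hence $A_1$ is invariant under translation by differences of its elements. So $A_1$ and $A_2$ are cosets of a subgroup $K\ne0$, and all such $c$ lie in a single coset of $K$.

Translate so that $A_1=K$. Then $\Mix(K)\subseteq B_1$ and $|B_1|\le|K|$. By Lemma \ref{lem:mix}, $H=A_1\cup B_1$ is a subgroup with $[H:K]=2$, and $S\setminus H$ is $K$-periodic. A coset of $H$ contained in $S$ would be complete to $A_1\cup B_1$. It would then lie in $C_1$, and hence in one coset of $K$, which is impossible. So $(K,H)$ is a flat pair.

\emph{Case 2: one of $C_1,C_2$ is empty.} Call a set $X$ \emph{flat} if $3\le|X|\le n/2$ and it has a partition $X=A\cup B$ such that every outside vertex has trace $\emptyset$, $A$ or $B$. By the inequalities after \eqref{eq:par}, one of $X_1,X_2$ is flat. Choose a minimal flat set $X$, with $|A|\ge|B|$. By Corollary \ref{cor:rank}, $\rho(X)=2$, and $A$ and $B$ are both nonempty and occur as traces.

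Take distinct $a,a'\in A$ and let $\sigma(x)=a+a'-x$. We claim that
\begin{equation}\label{eq:refl}
\sigma A=A,\qquad\sigma B=B.
\end{equation}
Since $\{a,a'\}$ is not a module, some other vertex $x$ is adjacent to exactly one of $a,a'$. Then $\sigma x$ is adjacent to exactly the other. Both $x$ and $\sigma x$ lie in $X$, so $Y=X\cap\sigma X$ contains the four vertices $a,a',x,\sigma x$. At least $|Y|$ vertices lie outside $X\cup\sigma X$. So \eqref{eq:submod} and Corollary \ref{cor:rank} give $\rho(Y)\le2$.

The sets $A\cap Y$, $B\cap Y$ and their images under $\sigma$ all occur as traces on $Y$ of outside vertices, and no other nonempty trace does. If $B\cap Y=\emptyset$, then $Y$ is a module, which is impossible. So we have two partitions of $Y$ into two nonempty parts, and $\rho(Y)\le2$ forces them to coincide. Hence $Y$ is flat, and $Y=X$. Since $a\in A\cap\sigma A$, this proves \eqref{eq:refl}.

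\emph{Case 2(a): $|A|\ge3$.} Composing two reflections shows that $A$ and $B$ are invariant under translation by any difference of elements of $A$. So $A$ is a coset of a subgroup $K$. As $|B|\le|A|$, so is $B$. Translate so that $A=K$. Then $\Mix(K)=B$, and $(K,X)$ is a flat pair by Lemma \ref{lem:mix}.

\emph{Case 2(b): $|A|=2$.} Then $B=\{x,\sigma x\}$. After a translation, $A=\{0,t\}$ and $B=\{s,t-s\}$. For $y\notin A$ we have
\begin{equation}\label{eq:change}
1_S(y)\ne1_S(y-t)\iff y\in B.
\end{equation}
Let $K=\langle t\rangle$, and suppose first that $s\notin K$. As we go around $s+K$ in steps of $t$, the value of $1_S$ changes an even number of times. So $t-s\in s+K$, and $H=K\cup(s+K)$ is a subgroup containing $X$. By \eqref{eq:change}, $1_S$ is constant on $K\setminus\{0\}$ and on each coset of $K$ outside $H$. We have $H\ne G$, since otherwise $\Gamma$ or $\Gamma^c$ is bipartite. No vertex outside $X$ is adjacent to both $0$ and $s$, so $(K,H)$ is a flat pair.

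Suppose finally that $s\in K$. Then $K$ is a module by \eqref{eq:change}, so we may take $G=\Z_n$ and $t=1$. Write $B=\{k+1,n-k\}$ with $2\le k+1<n-k$. By \eqref{eq:change}, one of $\Gamma,\Gamma^c$ has connection set $\{\pm1,\dots,\pm k\}$. That graph is not a cycle, so $k\ge2$. Its complement is connected, so $n\ge2k+3$. But now the vertex $2$ lies outside $X$ and is adjacent to exactly one vertex of $B$, a contradiction.
\end{IEEEproof}

\subsection{The graph inside a flat pair}

In this subsection $\Gamma=\Cay(G,S)$ is prime and Berge, and $(K,H)$ is a flat pair. Call $K$ and $H\setminus K$ the \emph{halves} of $H$. By connectivity one half is the trace of an outside vertex, and by translation so is the other. Adding such a vertex to a path of the following kind would create an odd hole in $\Gamma$ or $\Gamma^c$. Therefore:
\begin{itemize}
\item[$(*)$] Neither $\Gamma$ nor $\Gamma^c$ has an induced path with three or five edges whose ends lie in one half and whose interior lies in the other.
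\end{itemize}
Suppose that $u,v\in K$ and $x,w\in H\setminus K$, with $x\sim u$, $x\not\sim v$, $w\sim v$ and $w\not\sim u$. Applying $(*)$ to $xuvw$ and $uxwv$ gives
\begin{equation}\label{eq:rule}
x\sim w\iff u\sim v.
\end{equation}

\begin{lemma}\label{lem:types}
The four vertices of any $P_4$ in $K$ have the same neighbors outside $K$.
\end{lemma}

The proof is a short check using \eqref{eq:rule}, and is given in the Appendix.

\begin{lemma}\label{lem:cograph}
$K$ contains no $P_4$.
\end{lemma}

\begin{IEEEproof}
Let $L$ be the group of those $l\in K$ with $(S\setminus K)+l=S\setminus K$. By Lemma \ref{lem:types}, each $P_4$ in $K$ lies in a coset of $L$.

Suppose there is such a $P_4$. Let $M\le K$ be a minimal subgroup that contains a $P_4$ and is a module of the graph induced on $K$. Then $M$ is connected and anticonnected, since otherwise the component or anticomponent of $0$ is a smaller choice. By Lemma \ref{lem:module} it has a prime quotient on some $M/M'$.

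A $P_4$ in this quotient lifts to a $P_4$ with any choice of representatives. By Lemma \ref{lem:star}(c), $L$ therefore contains $(M\setminus M')\cap S$ or $(M\setminus M')\setminus S$. Each of these sets is nonempty and $M'$-periodic, and its image generates $M/M'$ because the quotient is connected and anticonnected. So each generates $M$, and $M\le L$. Then $M$ is a module of $\Gamma$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:inside}
$\Cay(H,S\cap H)$ is a tower whose even subgroup is $K$.
\end{lemma}

\begin{IEEEproof}
We prove a more general statement by induction on $|H'|$. Let $H'\le H$ with $H'\not\le K$, put $K'=H'\cap K$, and suppose that $S\setminus H'$ is $K'$-periodic. Then $H'$ induces a tower with even subgroup $K'$.

If $K'$ is a clique or an independent set, one level suffices. Otherwise we use Seinsche's theorem \cite{Sei}, which says that a graph with at least two vertices and no $P_4$ is disconnected or has a disconnected complement. The rest of the argument uses only primality, periodicity and \eqref{eq:rule}, all of which are preserved by complementation. So we may assume that $K'$ is disconnected. Put $S_0=S\cap K'$ and $K''=\langle S_0\rangle$. Then $0<K''<K'$ and $\Mix(K'')\subseteq H'\setminus K'$.

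Suppose that $\Mix(K'')$ contains two cosets $T_1\ne T_2$ of $K''$. Let $L_j<K''$ be the stabilizer of $S\cap T_j$ under translation. For $s\in S_0\setminus L_j$, the traces of $0$ and $s$ on $T_j$ are different and have the same size. So there are $x_j,w_j\in T_j$ with
\[
x_j\sim0,\quad x_j\not\sim s,\qquad w_j\sim s,\quad w_j\not\sim0.
\]
If some $s\in S_0$ lay outside $L_1\cup L_2$, then \eqref{eq:rule} would give $x_1-w_2\in S_0\subseteq K''$, contrary to $T_1\ne T_2$. Thus $S_0\subseteq L_1\cup L_2$.

Since $S_0$ generates $K''$, we can fix $s\in S_0\setminus L_1$. Put $u=x_1-w_1$. Then $u\notin L_1$, because $x_1\in S$ and $w_1\notin S$. For $l\in L_1$, the vertex $x_1+l$ is also adjacent to $0$ and not to $s$, so \eqref{eq:rule} gives $u+l\in S_0$. Hence $u+L_1\subseteq S_0\setminus L_1\subseteq L_2$. It follows that $L_1\le L_2$ and $S_0\subseteq L_2$, a contradiction.

By Lemma \ref{lem:mix}, $H''=K''\cup\Mix(K'')$ is therefore a subgroup, and $S\setminus H''$ is $K''$-periodic. By induction $H''$ induces a tower with even subgroup $K''$. Appending $H'$ to its chain, as an empty level, completes the proof.
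\end{IEEEproof}

\subsection{Proof of the classification}

The next lemma lets us place one tower on top of another.

\begin{lemma}\label{lem:outside}
Let $\Cay(G,S)$ be either a connected bipartite graph or a prime tower. Let $z\in S$ have order two, and suppose that the edge $\{0,z\}$ lies in no triangle. Then the graph has a tower structure in which $z$ is an odd element of $H_1$.
\end{lemma}

\begin{IEEEproof}
If the graph is bipartite, one level suffices. So assume it is not, fix a tower structure, and let $z\in H_i\setminus H_{i-1}$. Then $z$ is complete to $K_{i-1}$, so $S\cap K_{i-1}=\emptyset$.

\emph{Case 1: $z$ is odd.} It suffices to show that $K_i$ is independent or a clique, for then we may delete $H_1,\dots,H_{i-1}$ from the chain. If level $i$ is empty, $K_i$ is independent. Suppose it is full. Any $t\in S\cap H_{i-1}$ would be odd, and $z-t\in K_i\setminus K_{i-1}\subseteq S$ would make $0,z,t$ a triangle. So $S\cap H_{i-1}=\emptyset$, and $K_{i-1}$ is a module. Hence $K_{i-1}=0$ and $K_i$ is a clique.

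\emph{Case 2: $z$ is even.} Then level $i$ is full. An element of $K_i$ outside $K_{i-1}\cup(z+K_{i-1})$ would form a triangle with $0$ and $z$. So would any element of the $K_i$-periodic set $S\setminus H_i$. Hence $[K_i:K_{i-1}]=2$ and, by connectivity, $H_i=G$.

Our graph maps homomorphically to the Cayley graph that the image of $S$ defines on $G/K_{i-1}$. The latter is regular, has four vertices and is not bipartite, so it is complete. If $i=1$ this contradicts primality. If $i>1$, there is an odd $t\in S\cap H_{i-1}$. The coset $t+z+K_{i-1}$ meets $S$ and lies outside $H_{i-1}$, so it is contained in $S$. Then $0,z,t$ is a triangle. Thus this case does not occur.
\end{IEEEproof}

\begin{proposition}\label{prop:prime}
A prime perfect graph $\Gamma=\Cay(G,S)$ is a rook's graph, the complement of one, or a tower.
\end{proposition}

\begin{IEEEproof}
We use induction on $|G|$. The statement is invariant under complementation. If $\Gamma$ or $\Gamma^c$ is bipartite, then $\Gamma$ is a tower, so assume neither is. Then $\Gamma$ is not a cycle and has degree at least three. By Theorems \ref{thm:decomp} and \ref{thm:skew}, two cases remain up to complementation.

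\emph{Case 1: $\Gamma$ is the line graph of a bipartite graph.} Then $S=\Nb(0)$ is the union of two cliques $P,P'$ that are anticomplete to each other. Both are nonempty since $\Gamma$ is not complete, and we may assume $|P|\ge2$. For distinct $p,p'\in P$, the element $p-p'\in S$ is adjacent to both $p$ and $-p'$. So $p-p'$ and $-p'$ lie in $P$, and $P\cup\{0\}$ is a subgroup. So is $P'\cup\{0\}$, by the same argument if $|P'|\ge2$, and because $P'=-P'$ otherwise. By connectivity $G$ is their direct sum. As $\Gamma^c$ is not bipartite, $|P'|\ge2$, and $\Gamma$ is a rook's graph.

\emph{Case 2: $\Gamma$ has a 2-join.} By Lemma \ref{lem:join} there is a flat pair $(K,H)$. Choose one with $K$ maximal. Let $Q=G/K$, let $z$ be the nonzero element of $H/K$, and put
\[
S'=\{z\}\cup(S\setminus H)/K,\qquad\Delta=\Cay(Q,S').
\]
Since $K$ is not a module, there is $s\in S\cap(H\setminus K)$. Choosing a pair $x,x+s$ in each coset of $H$ exhibits $\Delta$ as an induced subgraph of $\Gamma$. So $\Delta$ is perfect. It is connected and has at least four vertices, and by flatness $\{0,z\}$ lies in no triangle.

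We claim that $\Delta$ is bipartite or prime. Otherwise Lemma \ref{lem:module} gives a subgroup $0<L<Q$ that is a module of $\Delta$. If $z\in L$, the preimage of $L$ is a module of $\Gamma$, which is impossible. So $z$ is complete to $L$, and $L$ is independent. Since $\Delta$ is not bipartite, $L+\langle z\rangle\ne Q$. The part of $S'$ outside $L+\langle z\rangle$ is $L$-periodic and contains no coset of $\langle z\rangle$. So the preimages of $L$ and $L+\langle z\rangle$ form a flat pair of $\Gamma$, contradicting the choice of $K$.

Every edge of a rook's graph, or of its complement, lies in a triangle. By induction $\Delta$ is therefore bipartite or a prime tower. By Lemma \ref{lem:outside} it has a tower structure $0<Q_1<\dots<Q_k=Q$ with $z\in Q_1$ odd.

Pull the parity back to $G$. The even subgroup of $H$ is then $K$. Take the chain for $H$ given by Lemma \ref{lem:inside}, and follow it by the preimages of $Q_1,\dots,Q_k$, omitting the first if it equals $H$. Outside $H$, the set $S$ is the preimage of $S'$. So each appended level inherits both tower conditions from $\Delta$, and $\Gamma$ is a tower.
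\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The listed factors are perfect, towers by Lemma \ref{lem:tower}, and substitution preserves perfectness \cite{Lov}. This proves sufficiency.

Conversely, let $\Gamma$ be perfect, and take a maximal chain of subgroups that are modules. Each factor is isomorphic to an induced subgraph of $\Gamma$, so it is perfect. No proper nonzero subgroup is a module of a factor, since its preimage would refine the chain. By Lemma \ref{lem:module} each factor is complete, edgeless or prime, and Proposition \ref{prop:prime} finishes the proof.
\end{IEEEproof}

\section{Lengths $N$ for which every difference graph is perfect}\label{sec:lengths}

Not every GCD-graph on $\Z_N$ comes from an idempotent \cite{SWO}, so an imperfect GCD-graph does not by itself give an imperfect difference graph. The two classes nevertheless single out the same lengths.

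\begin{theorem}\label{thm:lengths}
For $N\ge2$ the following are equivalent:
\begin{enumerate}
\item[(a)] $N=p^k$, $N=2p^k$ or $N=pq$, with $p,q$ prime and $k\ge1$;
\item[(b)] every GCD-graph on $\Z_N$ is perfect;
\item[(c)] every difference graph on $\Z_N$ is perfect;
\item[(d)] $\G(h)$ is perfect whenever $\JJ$ tiles $\Z_N$ by translations and $\BB^\JJ$ has an orthogonal sampling set.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Clearly (b) implies (c), and (c) implies (d).

Assume (a), and note that in a GCD-graph membership in $S$ depends only on the order of an element. If $N=p^k$, all subgroups are modules and the factors are complete or edgeless. If $N=pq$, we may assume by complementation that $S$ has no element of order $pq$. The graph is then a disjoint union of cliques or the line graph of $K_{p,q}$. These are the cases in \cite{SWO}. If $N=2p^k$ with $p$ odd, let $H_i$ have order $2p^i$ for $1\le i\le k$. Then $K_i\setminus K_{i-1}$ consists of the elements of order $p^i$. For $i\ge2$, the odd elements of $H_i\setminus H_{i-1}$ are those of order $2p^i$. Both sets are $K_{i-1}$-periodic, so the graph is a tower. This proves (b).

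Now suppose that (a) fails. Then $N$ has a divisor $mq$ with $q$ an odd prime, $m$ composite and $q\nmid m$. Indeed, we can take $m$ to be a product of two primes if $N$ has at least three distinct prime factors, and the square of a prime otherwise. Let $p$ be a prime factor of $m$. Define $\JJ=\{j_0,\dots,j_{m-1}\}\subseteq\{0,\dots,mq-1\}$ by
\[
j_x\equiv x\pmod m,\qquad
j_x\equiv\begin{cases}1\pmod q,&x<p,\\0\pmod q,&x\ge p.\end{cases}
\]
This is a complete residue system modulo $m$, so it tiles $\Z_N$.

For $n$ in the subgroup of order $mq$, write $\omega_N^n=\xi\eta$ with $\xi^m=\eta^q=1$, and label $n$ by $(\xi,\eta)$. Then
\[
Nh(n)=\sum_{x=0}^{m-1}\xi^x+(\eta-1)\sum_{x=0}^{p-1}\xi^x.
\]
For $\xi=1$ this equals $m-p+p\eta$, which is nonzero because $\eta\ne-1$. For $\xi\ne1$ it vanishes exactly when $\eta=1$ or $\xi^p=1$. In particular the subgroup of order $m$ is an orthogonal sampling set. The same description shows that
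\[
(1,1),\quad(\omega_p,\omega_q),\quad(1,\omega_q^2),\quad(\omega_m,\omega_q^2),\quad(\omega_p\omega_m,1)
\]
is an induced cycle of length five. So (d) fails.
\end{IEEEproof}

The choice $m=4$, $q=3$ gives the set $\{1,3,4,6\}$ of the introduction. Subtracting $1$ and multiplying by $3$ gives the example $\{0,6,9,15\}\subseteq\Z_{36}$ of \cite{SWO}, which this construction generalizes.

\section{Clique numbers}\label{sec:cliques}

Write $\mu(\Gamma)$ for the clique number. For $N=p^k$, the space $\BB^\JJ$ has an orthogonal sampling set exactly when $|\JJ|=p^{|\D|}$; see \cite{SWO}. The classification extends this criterion to every perfect difference graph.

\begin{corollary}\label{cor:clique}
Let $\G(h)$ be perfect, and take a maximal chain of subgroups that are modules. Assign to the $j$th factor a number $\mu_j$ as follows:
\begin{itemize}
\item its order if it is complete, and $1$ if it is edgeless;
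\item $\max(|U|,|U'|)$ for a rook's graph, and $\min(|U|,|U'|)$ for the complement of one;
\item for a prime tower, $2w$ if its top level is empty and $w$ if it is full, where $w$ is the product of $[K_i:K_{i-1}]$ over the full levels.
\end{itemize}
Then $\mu(\G(h))=\prod_j\mu_j$, and $\BB^\JJ$ has an orthogonal sampling set if and only if $|\JJ|=\prod_j\mu_j$.
\end{corollary}

\begin{IEEEproof}
Clique numbers multiply under lexicographic products, so only the value for a prime tower needs proof. Let the tower have order $n$. Its even and odd halves are each a lexicographic product of complete and edgeless graphs, with clique number $w$. So $\mu\le2w$.

If the top level $k$ is empty, $K_{k-1}$ contains a clique $C$ of size $w$. By connectivity there is an odd $t\in S\setminus H_{k-1}$, and $C\cup(C+t)$ is a clique of size $2w$. If the top level is full, the same argument in the complement gives an independent set $I$ of size $n/w$. For any clique $C$ the sums in $C+I$ are distinct, so $|C|\le w$.
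\end{IEEEproof}

The product in Corollary \ref{cor:clique} divides $N$. Conjecture 2 of \cite{SWO} asserts that $\mu(\G(h))$ divides $N$ for every idempotent $h$. Ba\v{s}i\'c and Ili\'c \cite{BI} disproved the analogous statement for GCD-graphs. The following proposition transfers any such example to a difference graph.

\begin{proposition}\label{prop:realize}
For every GCD-graph $\G_M(\D)$ and every prime $r>M^2+M$, the disjoint union of $r$ copies of $\G_M(\D)$ is isomorphic to a difference graph on $\Z_{Mr}$.
\end{proposition}

\begin{IEEEproof}
Let $S\subseteq\Z_M$ be the connection set, and put $f(x)=M+\sum_{t\in\Z_M\setminus S}\omega_M^{-tx}$. The sum is an algebraic integer fixed by Galois conjugation, with absolute value at most $M$. So $f(x)$ is a nonnegative integer. By Fourier inversion, $\sum_xf(x)\omega_M^{sx}$ vanishes exactly when $s\in S$, and $F=\sum_xf(x)$ equals $M^2+M$.

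List the elements of $\Z_M$ with multiplicities $f$ as $x_0,\dots,x_{F-1}$, and let
\[
\JJ=\{(x_l,l):0\le l<F\}\subseteq\Z_M\times\Z_r\cong\Z_{Mr}.
\]
Up to the factor $1/(Mr)$, the values of $h$ are $\sum_l\xi^{x_l}\eta^l$ with $\xi^M=\eta^r=1$. If $\eta\ne1$, then $\eta$ has degree $r-1>F-1$ over $\mathbb Q(\omega_M)$, so this sum is nonzero. If $\eta=1$, it vanishes exactly when $\xi=\omega_M^s$ with $s\in S$. So each coset of the subgroup of order $M$ induces $\G_M(\D)$, and there are no other edges.
\end{IEEEproof}

\begin{corollary}
There is a difference graph on $\Z_{8420}$ with clique number $6$. Since $6\nmid8420$, Conjecture 2 of \cite{SWO} is false.
\end{corollary}

\begin{IEEEproof}
Apply Proposition \ref{prop:realize} with $r=421$ to the graph $\G_{20}(\{1,4,10\})$ of \cite{BI}. To verify its clique number, write $\Z_{20}=\Z_4\times\Z_5$ and divide the vertices into two classes by the parity of the first coordinate. Within a class, two vertices are adjacent when they differ in exactly one coordinate. So a clique within a class that uses $a$ second coordinates has $a$ vertices, except that it may have two when $a=1$. Vertices in different classes are adjacent exactly when their second coordinates differ. Hence the largest clique has $4+2=6$ vertices.
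\end{IEEEproof}

\section{Conclusion and open problems}

The perfect difference graphs, for all lengths and in all dimensions, are built from the three kinds of factors in Theorem \ref{thm:main}. On $\Z_N$, perfectness is automatic exactly when $N$ is $p^k$, $2p^k$ or $pq$. Whenever it holds, the existence of an orthogonal sampling set reduces to comparing $|\JJ|$ with an explicit product.

Two questions remain. First, Theorem \ref{thm:skew} holds for all prime vertex-transitive graphs, whereas our treatment of 2-joins uses commutativity. Can all perfect vertex-transitive graphs be classified in a similar way? Second, Proposition \ref{prop:realize} realizes a prescribed GCD-graph only after enlarging the group. It does not decide which GCD-graphs on a fixed $\Z_N$ come from idempotents.

\appendices

\section{Proof of Lemma \ref{lem:types}}

\begin{IEEEproof}
Let $v_1v_2v_3v_4$ be an induced path in $K$. Vertices outside $H$ are complete or anticomplete to $K$, so we need only consider $x\in H\setminus K$. The \emph{type} of $x$ is $\{i:x\sim v_i\}$, and we write $13$ for $\{1,3\}$, and so on. We use two facts.
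\begin{enumerate}
\item[(i)] If some occurring type contains $i$ but not $j$, then another contains $j$ but not $i$. This holds because all the $v_i$ have the same number of neighbors in $H\setminus K$.
\item[(ii)] If types $X$ and $Y$ both occur, then $X\setminus Y$ is complete or anticomplete to $Y\setminus X$ in the path $1234$. This follows from \eqref{eq:rule}.
\end{enumerate}

Suppose $13$ occurs. By (i) some type contains $4$ but not $1$. By (ii) it is not $4$, $24$ or $234$, so $34$ occurs.

Suppose $12$ occurs. Then (ii) excludes $3$, $34$ and $134$. Some type contains $3$ but not $2$, so $13$ occurs. Then $34$ occurs, a contradiction. Thus $12$ does not occur, and by reversing the path neither does $34$. It follows that $13$ does not occur, and by reversal neither does $24$.

Suppose $23$ occurs. Then (ii) excludes $1$, $14$ and $134$, and we have excluded $13$. So no type contains $1$ but not $2$, contradicting (i). Type $14$ would give an odd hole. Hence no type has size two.

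Let $p_i$ count the vertices of type $\{i\}$, and $q_i$ those of the complementary type. Since the $v_i$ have equally many neighbors in $H\setminus K$, the difference $\delta=p_i-q_i$ does not depend on $i$. Each vertex of the path has both a neighbor and a non-neighbor in it, so (ii) gives $p_iq_i=0$.

If $\delta>0$, there are vertices $x,w$ of types $1$ and $4$. They are nonadjacent by \eqref{eq:rule}, so $xv_1v_2v_3v_4w$ violates $(*)$. If $\delta<0$, the same argument applies in $\Gamma^c$ to the path $v_2v_4v_1v_3$. So $\delta=0$, all $p_i$ and $q_i$ vanish, and only the types $\emptyset$ and $1234$ can occur.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SWO} A. Siripuram, W. Wu, and B. Osgood, ``Discrete sampling: A graph theoretic approach to orthogonal interpolation,'' \emph{IEEE Trans. Inf. Theory}, 2019; arXiv:1411.7086.

\bibitem{KS} W. Klotz and T. Sander, ``Some properties of unitary Cayley graphs,'' \emph{Electron. J. Combin.}, vol. 14, R45, 2007.

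\bibitem{Akhtar} R. Akhtar et al., ``On the unitary Cayley graph of a finite ring,'' \emph{Electron. J. Combin.}, vol. 16, R117, 2009.

\bibitem{dB} N. de Beaudrap, ``On restricted unitary Cayley graphs and symplectic transformations modulo $n$,'' arXiv:1002.0713.

\bibitem{MNT} J. Min\'a\v{c}, T. T. Nguyen, and N. D. T\^an, ``On the gcd graphs over polynomial rings,'' arXiv:2409.01929.

\bibitem{BH} J. Brown and R. Hoshino, ``Line graphs and circulants,'' \emph{Ars Combin.}, vol. 105, 2012.

\bibitem{prime} M. Chudnovsky, M. Cizek, L. Crew, J. Min\'a\v{c}, T. T. Nguyen, S. Spirkl, and N. D. T\^an, ``On prime Cayley graphs,'' arXiv:2401.06062.

\bibitem{TZ} H. Tan and Y. Zhang, ``Fuglede's conjecture for cyclic groups of square-free order,'' arXiv:2610.02218.

\bibitem{SW} Z.-J. Song and W.-J. Wang, ``Fuglede's conjecture holds on $\mathbb Z_{p^aq^b}$,'' arXiv:2611.38476.

\bibitem{CRST} M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas, ``The strong perfect graph theorem,'' \emph{Ann. of Math.}, vol. 164, pp. 51--229, 2006.

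\bibitem{Chud} M. Chudnovsky, ``Berge trigraphs,'' \emph{J. Graph Theory}, vol. 53, pp. 1--55, 2006.

\bibitem{GR} C. Godsil and G. Royle, \emph{Algebraic Graph Theory}. Springer, 2001.

\bibitem{CLS} V. Chv\'atal, W. J. Lenhart, and N. Sbihi, ``Two-colourings that decompose perfect graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 49, 1990.

\bibitem{Tro} N. Trotignon, ``Decomposing Berge graphs and detecting balanced skew partitions,'' \emph{J. Combin. Theory Ser. B}, vol. 98, 2008; arXiv:1309.0680.

\bibitem{Chv} V. Chv\'atal, ``Star-cutsets and perfect graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 39, pp. 189--199, 1985.

\bibitem{OS} S. Oum and P. Seymour, ``Approximating clique-width and branch-width,'' \emph{J. Combin. Theory Ser. B}, vol. 96, pp. 514--528, 2006.

\bibitem{Sei} D. Seinsche, ``On a property of the class of $n$-colorable graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 16, pp. 191--193, 1974.

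\bibitem{Lov} L. Lov\'asz, ``Normal hypergraphs and the perfect graph conjecture,'' \emph{Discrete Math.}, vol. 2, pp. 253--267, 1972.

\bibitem{BI} M. Ba\v{s}i\'c and A. Ili\'c, ``On the clique number of integral circulant graphs,'' \emph{Appl. Math. Lett.}, vol. 22, 2009; arXiv:1104.1107.

\end{thebibliography}

\end{document}
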